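\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}

\title{Grid-independent linear convergence of a truncated primal-dual hybrid gradient algorithm for monotone mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider second-order monotone mean-field games that have a classical solution with positive density. We prove that the primal-dual hybrid gradient (PDHG) algorithm for monotone inclusions, with a pointwise truncation that acts in a bounded number of iterations, solves their finite-difference approximations at a global linear rate that is independent of the grid. No potential structure, strict monotonicity, or smallness is assumed.
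\end{abstract}

\section{Introduction}

Let $\cH$ be a Hilbert space, let $A,B:\cH\to 2^{\cH}$ be maximally monotone, and consider the primal-dual inclusion
\begin{equation}\label{eq:main}
\text{find}~(\mu,\lambda)\in\cH\times\cH~\text{s.t.}~\lambda\in A\mu,\quad -\lambda\in B\mu .
\end{equation}
The PDHG algorithm was designed in~\cite{cp11,cp16} for subdifferentials. For~\eqref{eq:main} it takes the form
\begin{equation}\label{eq:pdhg}
\begin{cases}
\mu^{n+1}=(I+\tau A)^{-1}(\mu^n+\tau\lambda^n),\\
\tilde\mu^{n+1}=2\mu^{n+1}-\mu^n,\\
\lambda^{n+1}=-(I+\sigma B^{-1})^{-1}(\sigma\tilde\mu^{n+1}-\lambda^n).
\end{cases}
\end{equation}
If $\tau\sigma<1$ and a solution exists, the iterates converge weakly~\cite{vu13}. In~\cite{nur23}, Nurbekyan carried the ergodic analysis of~\cite{cp16} over to monotone operators, which gives an $O(1/n)$ bound on a gap function.

An important source of monotone operators that are not subdifferentials is the mean-field game system~\cite{ll07} on $[0,T]\times\T^d$,
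\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_t u-\nu\Delta u+H(x,\nabla u,m)=\int_{\T^d}\kappa(x,x')m(t,x')\,dx',\\
\partial_t m-\nu\Delta m-\operatorname{div}\big(m\nabla_pH(x,\nabla u,m)\big)=0,\\
m(0,\cdot)=m_{\rm in},\quad u(T,\cdot)=u_T .
\end{cases}
\end{equation}
When $\kappa$ is not symmetric, or when $H$ models congestion~\cite{ap18}, this system is in general not the optimality system of a convex program, and the game is called non-potential. Under the monotonicity condition of Lasry and Lions it is still a monotone inclusion. In~\cite{ln21,nlc24}, the authors use this fact to solve non-potential games by PDHG, extending the splitting methods of~\cite{bc15,bks18} for potential games.

For a discretized equation one wants to know how many iterations are needed as the grid is refined. Suitable preconditioning makes the step sizes and the sublinear gap bounds of PDHG independent of the grid~\cite{jllo19}. Linear rates are more delicate. For potential games with regularizing couplings, the generalized conditional gradient method has a grid-independent linear rate~\cite{lavp23,liup}. For non-separable Hamiltonians, policy iteration converges linearly on short horizons~\cite{lst23}, and Newton's method converges locally~\cite{ct}. For monotone games, the recent mirror-prox method of~\cite{bevz26} has grid-independent step sizes and a sublinear ergodic bound. Rates for discrete-time monotone games are given in~\cite{abs26,episodic26}. To our knowledge, no method was known to converge globally at a grid-independent linear rate for the monotone system~\eqref{eq:mfg}.

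Here we show that~\eqref{eq:pdhg} becomes such a method when the argument of the first resolvent is truncated pointwise. Suppose that $\nu>0$ and that~\eqref{eq:mfg} has a smooth solution $(\bar u,\bar m)$ with $\bar m>0$. On all sufficiently fine grids, with space step $h$ and time step $h_t$, and from any bounded initial guess, the iterates satisfy
\begin{equation}\label{eq:headline}
\|m^n-\bar m\|_\infty+\|u^n-\bar u\|_\infty\le c\,(\rho^n+h+h_t),
\end{equation}
where $c$ and $\rho<1$ do not depend on the grid (Theorem~\ref{thm:main}). Thus $O(|\log(h+h_t)|)$ iterations reach the accuracy of the discretization. The algorithm uses no a priori bound on the solution, and all but a grid-independent number of its steps are steps of~\eqref{eq:pdhg}. Theorem~\ref{thm:trunc} describes what happens without truncation. Theorem~\ref{thm:visc} gives a rate that is uniform as $\nu\to0$, and includes first-order games, under a strict form of monotonicity.

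The estimate~\eqref{eq:headline} contains a first-order error bound in the maximum norm for finite-difference schemes of the type introduced in~\cite{acd10}. Convergence of such schemes to a classical solution was proved in~\cite{accd13}; for error bounds in other settings, see~\cite{blp23,bls25}.

It is well known that an error bound gives linear convergence of a splitting method~\cite{lm79,lfp16}, so our task is to find an error bound that is global and uniform in the grid. We use three observations. First, the symmetric part of the Jacobian of the local nonlinearity is controlled by monotonicity, while its skew part is a drift, which the diffusion absorbs. This is a quantitative form of the uniqueness argument of~\cite{ll07}, and it needs no strictness. Second, nonexpansiveness extends this estimate from a neighborhood of the solution to any bounded set. Third, truncating the reflected resolvent makes the estimate global and preserves maximal monotonicity. (Truncations of a different kind are used for the $p$-Laplacian in~\cite{dftw20}.) The truncated operator need not be a subdifferential even if $A$ is one, so the monotone inclusion version of PDHG is needed here even for potential games.

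\section{Notation and hypotheses}

We fix $\tau,\sigma>0$ with $\tau\sigma\le1$. Except in Theorem~\ref{thm:visc}, we assume that $\nu>0$. The scheme uses a numerical Hamiltonian $G(x,q,m)$, defined for $x\in\T^d=\R^d/\mathbb{Z}^d$, $q=(q^+,q^-)\in\R^{2d}$, and $m>0$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] We have $G(x,(p,p),m)=H(x,p,m)$. The function $G$ is differentiable in $q$, and $G$, $\nabla_qG$, $\kappa$ are locally Lipschitz in all their variables.
\item[(H2)] We have $\iint\kappa(x,x')\phi(x)\phi(x')\,dx\,dx'\ge0$ for all $\phi\in L^2(\T^d)$, and for every $x$ the map
\[
\Phi_x(m,q)=\big(-G(x,q,m),\,m\nabla_qG(x,q,m)\big)
\]
is monotone on $(0,\infty)\times\R^{2d}$.
\item[(H3)] The system~\eqref{eq:mfg} has a solution $(\bar u,\bar m)$ such that $\bar u,\bar m$ and their derivatives $\partial_t,\nabla,\nabla^2$ are continuous, and $\bar m>0$, on $[0,T]\times\T^d$.
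\end{itemize}
For $G(x,q,m)=H(x,\frac{q^++q^-}{2},m)$ with smooth $H$, the condition on $\Phi_x$ is the non-strict form of Lions' condition,
\[
\begin{pmatrix}-\partial_mH&\frac m2\partial_m\nabla_pH^{\top}\\[2pt] \frac m2\partial_m\nabla_pH&m\nabla_p^2H\end{pmatrix}\succeq0 .
\]
It holds, for instance, for $H=|p|^\gamma/(\gamma m^\beta)-f(x,m)$ with $\gamma\ge2$, $0\le\beta\le4(\gamma-1)/\gamma$, and $f$ nondecreasing in $m$. In this example one may also use the upwind Hamiltonian, in which $|p|$ is replaced by $|(\min\{q^+,0\},\max\{q^-,0\})|$. As in~\cite{accd13}, the existence of a classical solution is an assumption; see~\cite{gpv16} for sufficient conditions.

Let $1/h$ and $N=T/h_t$ be integers, $t_k=kh_t$, and $\T^d_h=h\mathbb{Z}^d/\mathbb{Z}^d$. Grid functions are defined on $\{1,\dots,N\}\times\T^d_h$. The norms $\|\cdot\|_r$ and the inner product $\langle\cdot,\cdot\rangle$ give each node the weight $h_th^d$, and $\dist$ refers to $\|\cdot\|_2$. Denote by $\omega(s)$ the largest oscillation of the functions listed in (H3) over sets of diameter $s$, and set
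\[
\varepsilon=h+\omega(h+h_t).
\]
Then $\varepsilon=O(h+h_t)$ if $\bar u,\bar m\in C^3$.

Throughout, $c$ denotes positive constants that may depend on the data, on $(\bar u,\bar m)$, and on $\tau,\sigma$. They never depend on the grid, the iteration index, or the truncation level $K$ introduced below. A grid is \emph{fine} if $h+h_t$ is below a threshold with the same dependence. No relation between $h$ and $h_t$ is required.

Let $D_i^\pm$ be the forward and backward difference quotients, $D=(D^+,D^-)$, and $\Delta_h=\sum_iD_i^-D_i^+=-\frac12D^*D$. Put $(Fm)_k(x)=h^d\sum_{x'}\kappa(x,x')m_k(x')$. Approximating sums of Dirac masses in (H2), we see that $\langle Fm,m\rangle\ge0$. The finite-difference system is
\begin{equation}\label{eq:scheme}
\begin{cases}
\dfrac{u_k-u_{k+1}}{h_t}-\nu\Delta_hu_k+G(x,Du_k,m_k)=(Fm)_k,\\[8pt]
\dfrac{m_k-m_{k-1}}{h_t}-\nu\Delta_hm_k+D^*\big(m_k\nabla_qG(x,Du_k,m_k)\big)=0,
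\end{cases}
\qquad 1\le k\le N,
\end{equation}
where $u_{N+1}=u_T$, and $m_0(x)$ is the mean of $m_{\rm in}$ over the cell $x+[-\frac h2,\frac h2]^d$.

We now write~\eqref{eq:scheme} in the form~\eqref{eq:main}. Let $\cH$ be the space of grid functions with values in $\R\times\R^{2d}$. We write
\[
\mu=(m,w),\qquad\lambda=(a,q),\qquad Z=(\mu,\lambda)=(m,w,a,q).
\]
Let $(Lm)_k=(m_k-m_{k-1})/h_t-\nu\Delta_hm_k$, with the initial value replaced by zero. Let $b$ equal $m_0/h_t$ for $k=1$, let $b'$ equal $u_T/h_t$ for $k=N$, and let both vanish elsewhere. Define
\[
\Gamma=\big\{Z:\ Lm+D^*w=b,\ \text{and}~q=Du~\text{for}~u=(L^*)^{-1}(a+Fm+b')\big\},
\]
and let $\Gamma_0$ be the linear space obtained by setting $b=b'=0$. We call $u=(L^*)^{-1}(a+Fm+b')$ the value function of $Z$, whether or not $Z\in\Gamma$. By the discrete maximum principle, $(L^*)^{-1}$ has norm at most $T$ with respect to $\|\cdot\|_\infty$. Hence estimates on $Z$ in this norm pass to the value function.

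For $(\mu,\lambda)\in\Gamma_0$, with $L^*u=a+Fm$, we have
\begin{equation}\label{eq:sign}
\langle\mu,\lambda\rangle=\langle m,L^*u-Fm\rangle+\langle D^*w,u\rangle=-\langle Fm,m\rangle\le0,
\end{equation}
and so $\|\lambda-\sigma\mu\|_2^2\ge\|\lambda\|_2^2+\sigma^2\|\mu\|_2^2$. Since $\Gamma_0$ is parametrized by $(w,a)$, its dimension is that of $\cH$. Therefore every $f\in\cH$ has a unique representation
\begin{equation}\label{eq:Pi}
f=\Pi f-\sigma v,\qquad(v,\Pi f)\in\Gamma_0,\qquad\text{and}\qquad\|\Pi f\|_2^2+\sigma^2\|v\|_2^2\le\|f\|_2^2 .
\end{equation}
By Minty's theorem~\cite{bc17}, the operator $B$ with graph $\{(\mu,-\lambda):(\mu,\lambda)\in\Gamma\}$ is maximally monotone.

Next, extend $\Phi_x$ to a maximally monotone operator $\bar\Phi_x$ with domain in $[0,\infty)\times\R^{2d}$, which is possible by the Debrunner--Flor theorem~\cite[Chapter 21]{bc17}. As $\Phi_x$ is continuous, $\bar\Phi_x=\Phi_x$ where $m>0$. Define $A$ node by node by
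\[
(a,q)\in A(m,w)\iff(a,w)\in\bar\Phi_x(m,q).
\]
Exchanging $w$ and $q$ preserves the form $ma+w\cdot q$, so $A$ is maximally monotone. The solutions of~\eqref{eq:scheme} with $m>0$ correspond exactly to the points of $\gra A\cap\Gamma$ with $m>0$, that is, to the solutions of~\eqref{eq:main} with $m>0$.

Let $J=(I+\tau A)^{-1}$ and $R=2J-I$, and let $\pi_K$ be the projection of $\R^{1+2d}$ onto the ball $\{|z|\le K\}$. These maps act node by node and are nonexpansive at each node. We define the truncated resolvent by
\begin{equation}\label{eq:JK}
J^Kz=\tfrac12\big(z+R(\pi_Kz)\big)=J(\pi_Kz)+\tfrac12(z-\pi_Kz).
\end{equation}
It is firmly nonexpansive, so $J^K=(I+\tau A^K)^{-1}$ for a maximally monotone $A^K$ that acts node by node. The graphs of $A^K$ and $A$ coincide in the region $\|\mu+\tau\lambda\|_\infty\le K$.

Finally, fix a compact set $\Sigma\subset(0,\infty)\times\R^{2d}$ whose interior contains the range of $(\bar m,\nabla\bar u,\nabla\bar u)$. We call $Z$ \emph{regular} if $(m,q)\in\Sigma$ and $(a,w)=\Phi_x(m,q)$ at every node. For regular $Z$ the number
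\[
K(Z)=\max\{1,\|\mu+\tau\lambda\|_\infty\}
\]
is bounded by a grid-independent constant $\bar K$. We denote by $\bar Z$ the regular grid function with $m_k(x)=\bar m(t_k,x)$ and $q_k(x)=(\nabla\bar u,\nabla\bar u)(t_k,x)$.

\begin{lemma}\label{lma:cons}
There exists $\hat Z\in\Gamma$ with $\|\hat Z-\bar Z\|_\infty\le c\varepsilon$ whose value function is $\hat u_k=\bar u(t_{k-1},\cdot)$.
\end{lemma}
\begin{proof}
Let $\hat m_k$ consist of the cell means of $\bar m(t_k,\cdot)$, and put $\hat q=D\hat u$ and $\hat a=L^*\hat u-b'-F\hat m$. By Taylor's formula and the first equation in~\eqref{eq:mfg}, these three components are within $c\varepsilon$ of those of $\bar Z$.

Let $\varphi_{k,i}(x)$ be the mean of $\nu\partial_i\bar m+\bar m\partial_{p_i}H$ over the interval $(t_{k-1},t_k)$ and the common face of the cells of $x$ and $x+h\mathbf{e}_i$. Integrating the second equation in~\eqref{eq:mfg}, we get $(\hat m_k-\hat m_{k-1})/h_t=\sum_iD_i^-\varphi_{k,i}$. Moreover,
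\[
D^*w=-\sum_iD_i^-\big(w_i^++w_i^-(\cdot+h\mathbf{e}_i)\big).
\]
Denote by $\bar w$ the $w$-component of $\bar Z$, and set
\[
\hat w^-=\bar w^-,\qquad\hat w_i^+=\varphi_i-\nu D_i^+\hat m-\bar w_i^-(\cdot+h\mathbf{e}_i).
\]
Then $L\hat m+D^*\hat w=b$, so $\hat Z\in\Gamma$. By (H1) we have $\bar w^++\bar w^-=\bar m\nabla_pH$, and $\bar w$ varies by at most $c\varepsilon$ between neighboring nodes. Also, $D_i^+\hat m$ is a local mean of $\partial_i\bar m$. Hence $\|\hat w-\bar w\|_\infty\le c\varepsilon$.
\end{proof}

The next lemma is the key pointwise estimate. It matters that $c_0$ does not depend on $K$.

\begin{lemma}\label{lma:point}
There are constants $c_0,c$ with the following property. Let $Z^\circ$ be regular, $K\ge K(Z^\circ)$, and $Z\in\gra A^K$. Write $Z-Z^\circ=(m,w,a,q)$ and $\delta=ma+w\cdot q$. Then at every node $\delta\ge0$ and
\begin{equation}\label{eq:point}
\Theta(m,w,a,q):=\max\big\{|w|-c_0|m|,\ |a|-c_0|q|\big\}\le c\sqrt{K\delta}.
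\end{equation}
In particular,
\begin{equation}\label{eq:lip}
|(w,a)|\le cK|(m,q)| .
\end{equation}
\end{lemma}
\begin{proof}
Fix a node and put $z^\circ=\mu^\circ+\tau\lambda^\circ$. For $z\in\R^{1+2d}$, let $X(z)=(Jz,(z-Jz)/\tau)-Z^\circ$, and let $\delta(z)$ be the inner product of the two components of $X(z)$. With $\xi(z)=Rz-Rz^\circ$ we have
\begin{equation}\label{eq:X}
X(z)=\Big(\frac{z-z^\circ+\xi(z)}2,\ \frac{z-z^\circ-\xi(z)}{2\tau}\Big),\qquad4\tau\delta(z)=|z-z^\circ|^2-|\xi(z)|^2 .
\end{equation}

First we take $z$ near $z^\circ$ and write $X(z)=(m,w,a,q)$. Choose $r_0\in(0,1]$, depending only on $\Sigma$ and $\tau$, such that for $|z-z^\circ|\le r_0$ the segment from $(m^\circ,q^\circ)$ to $(m^\circ+m,q^\circ+q)$ lies in a fixed compact subset of $(0,\infty)\times\R^{2d}$. Then $(a,w)$ is the increment of $\Phi_x$ along this segment. Near the segment, the mollifications of $\Phi_x$ are monotone and uniformly Lipschitz, and their second component is a gradient with respect to $q$. Averaging their Jacobians over the segment and taking a limit point, we obtain a matrix $Q$ such that
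\[
\binom aw=Q\binom mq,\qquad|Q|\le c_0,\qquad S:=\tfrac12(Q+Q^\top)\succeq0,
\]
and the lower right $2d\times2d$ block of $Q$ is symmetric. The upper left block is a scalar, so both diagonal blocks of the skew matrix $Q-S$ vanish. Hence, for some $\zeta\in\R^{2d}$ with $|\zeta|\le c_0$,
\[
\binom aw=\binom{-\zeta\cdot q}{\zeta m}+S\binom mq,\qquad\Big|S\binom mq\Big|^2\le|S|\,\binom mq\cdot S\binom mq\le c_0\,\delta(z).
\]
This proves that
\begin{equation}\label{eq:local}
\Theta(X(z))\le c\sqrt{\delta(z)}\qquad\text{if }|z-z^\circ|\le r_0 .
\end{equation}

Next, let $|z|\le K$. Put $t=r_0/(2K)\le\frac12$ and $z_t=z^\circ+t(z-z^\circ)$, so that $|z_t-z^\circ|\le r_0$. We use the computation behind Zarantonello's inequality~\cite{zar71}. By~\eqref{eq:X} and $|\xi(z_t)-\xi(z)|\le(1-t)|z-z^\circ|$,
\[
\begin{split}
|\xi(z_t)-t\xi(z)|^2&=(1-t)|\xi(z_t)|^2+t|\xi(z_t)-\xi(z)|^2-t(1-t)|\xi(z)|^2\\
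&\le4\tau(1-t)\big(t\delta(z)-\delta(z_t)\big).
\end{split}
\]
Therefore $0\le\delta(z_t)\le t\delta(z)$ and $|X(z_t)-tX(z)|\le c\sqrt{t\delta(z)}$. Since $\Theta$ is Lipschitz and positively homogeneous, \eqref{eq:local} yields
\[
t\,\Theta(X(z))\le\Theta(X(z_t))+c\sqrt{t\delta(z)}\le c\sqrt{t\delta(z)} .
\]
Dividing by $t$, we get $\Theta(X(z))\le c\sqrt{K\delta(z)}$ for all $|z|\le K$.

Finally, let $Z=(J^Kz,(z-J^Kz)/\tau)$ with $z$ arbitrary, and put $y=z-\pi_Kz$. Then $Z-Z^\circ=X(\pi_Kz)+(\frac y2,\frac y{2\tau})$. Because $|z^\circ|\le K$, the projection inequality gives
\[
4\tau\delta=|z-z^\circ|^2-|\xi(\pi_Kz)|^2\ge|y|^2+4\tau\delta(\pi_Kz),
\]
and~\eqref{eq:point} follows. For~\eqref{eq:lip}, use $\delta\le|(w,a)|\,|(m,q)|$ and Young's inequality.
\end{proof}

\begin{lemma}\label{lma:parab}
Assume that the grid is fine, and put $\theta=1/(d+2)$. Let $X=(m,w,a,q)\in\Gamma_0$.
\begin{itemize}
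\item[(i)] If $g\ge0$ and $\Theta(X)\le g$ at every node, then $\|X\|_2\le c\|g\|_2$.
\item[(ii)] We have $\|(m,q)\|_\infty\le c\|(w,a)\|_\infty^{1-\theta}\|(w,a)\|_2^\theta$.
\item[(iii)] Let $\Pi_0(f_1,f_2)=(f_1,0)$ for $(f_1,f_2)\in\R\times\R^{2d}$. Then $\|\Pi f-\Pi_0f\|_\infty\le c\|f\|_\infty^{1-\theta}\|f\|_2^\theta$ for all $f\in\cH$. In particular, $\|\Pi f\|_\infty\le c\|f\|_\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
In this proof $|\cdot|_r$ is the $L^r$ norm on $\T_h^d$ with weights $h^d$. We have $Lm=-D^*w$, $L^*u=a+Fm$, and $q=Du$, with $m_0=0$ and $u_{N+1}=0$.

(i) Testing the first equation with $m_k$, we obtain
\[
\frac{|m_k|_2^2-|m_{k-1}|_2^2}{2h_t}\le|w_k|_2|Dm_k|_2-\frac\nu2|Dm_k|_2^2\le\frac{|w_k|_2^2}{2\nu}\le\frac{c_0^2|m_k|_2^2+|g_k|_2^2}\nu .
\]
For small $h_t$, the discrete Gronwall inequality gives $\|m\|_2\le c\|g\|_2$. Hence $\|w\|_2+\|Fm\|_2\le c\|g\|_2$. Put $g'=g+|Fm|$, so that $|L^*u|\le c_0|Du|+g'$. Testing the second equation with $u_k$, we obtain
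\[
\frac{|u_k|_2^2-|u_{k+1}|_2^2}{2h_t}+\frac\nu4|Du_k|_2^2\le\Big(\frac{c_0^2}\nu+\frac12\Big)|u_k|_2^2+\frac12|g'_k|_2^2 .
\]
Gronwall's inequality, now backward in time, gives $\|q\|_2\le c\|g\|_2$, and then $\|a\|_2\le c\|g\|_2$.

(ii) Let $p_s\ge0$ be the convolution kernel of $e^{s\Delta_h}$, so that $|p_s|_1=1$. The eigenvalue of $-\Delta_h$ at a frequency $j\in\mathbb{Z}^d$ with $|j_i|\le1/(2h)$ is at least $16|j|^2$, whence $|p_s|_\infty\le c(1+s^{-d/2})$. Furthermore, $p_s$ is the density of $h(Y-Y')$ modulo $\mathbb{Z}^d$, where the coordinates of $Y,Y'$ are independent Poisson variables with mean $\ell=s/h^2$. Since
\[
\sum_j\big|\mathbb{P}(Y_i=j)-\mathbb{P}(Y_i=j-1)\big|=\mathbb{E}|1-Y_i/\ell|\le\ell^{-1/2},
\]
we have $|D_i^\pm p_s|_1\le s^{-1/2}$.

Let $r=2d+4$, let $r'$ be its conjugate exponent, and let $\gamma=\frac12+\frac d{2r}$. Note that $\gamma r'<1$. The bounds above give
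\[
|D_i^\pm p_s|_{r'}\le|D_i^\pm p_{s/2}|_1\,|p_{s/2}|_{r'}\le c(s^{-1/2}+s^{-\gamma}).
\]
With $W=(I-\nu h_t\Delta_h)^{-1}$ we have
\[
(L^{-1}f)_k=h_t\sum_{j=1}^kW^jf_{k-j+1},\qquad W^j=\frac1{(j-1)!}\int_0^\infty s^{j-1}e^{-s}e^{\nu h_ts\Delta_h}\,ds .
\]
Since $\gamma<1$, the kernel of $D_i^\pm W^j$ has $L^{r'}$ norm at most $c(jh_t)^{-\gamma}$ for $1\le j\le N$. Moreover, $h_t\sum_{j=1}^N(jh_t)^{-\gamma r'}\le c$. By H\"older's inequality, $D_i^\pm L^{-1}=L^{-1}D_i^\pm$ maps $L^r$ to $L^\infty$ with norm at most $c$. Reversing time, we get the same for $D_i^\pm(L^*)^{-1}$. Thus
\[
\|m\|_\infty\le c\|w\|_r,\qquad\|q\|_\infty\le c(\|a\|_r+\|m\|_\infty),
\]
and we conclude by $\|\cdot\|_r\le\|\cdot\|_\infty^{1-\theta}\|\cdot\|_2^\theta$.

(iii) Let $(m,w,a,q)=(v,\Pi f)$ be as in~\eqref{eq:Pi}. Then $a=f_1+\sigma m$, $\sigma w=q-f_2$, and $\|(w,a)\|_2\le c\|f\|_2\le c\|f\|_\infty$. By (ii),
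\[
\|(w,a)\|_\infty\le c\|f\|_\infty+c\|(w,a)\|_\infty^{1-\theta}\|f\|_\infty^\theta,
\]
and so $\|(w,a)\|_\infty\le c\|f\|_\infty$. As $\Pi f-\Pi_0f=(\sigma m,q)$, a second application of (ii) finishes the proof.
\end{proof}

Together, the last two lemmas give a global error bound that is uniform in the grid.

\begin{lemma}\label{lma:eb}
Assume that the grid is fine, $Z^\circ$ is regular, and $K\ge K(Z^\circ)$. Then for all $Z\in\gra A^K$ we have
\begin{equation}\label{eq:eb}
\|Z-Z^\circ\|_2^2\le c\dist(Z-Z^\circ,\Gamma_0)^2+cK\langle\mu-\mu^\circ,\lambda-\lambda^\circ\rangle .
\end{equation}
\end{lemma}
\begin{proof}
Let $X$ be the orthogonal projection of $Z-Z^\circ$ onto $\Gamma_0$. By~\eqref{eq:point}, we have $\Theta(X)\le c|Z-Z^\circ-X|+c\sqrt{K\delta}$ at every node. Now apply Lemma~\ref{lma:parab}(i).
\end{proof}

\section{The algorithm and its convergence}

Starting from $Z^0=(\mu^0,\lambda^0)$ and $K_0=1$, we iterate
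\begin{equation}\label{eq:alg}
\begin{cases}
z^n=\mu^n+\tau\lambda^n,\\
\mu^{n+1}=J(\pi_{K_n}z^n)+\frac12(z^n-\pi_{K_n}z^n),\\
\tilde\mu^{n+1}=2\mu^{n+1}-\mu^n,\\
\lambda^{n+1}=-(I+\sigma B^{-1})^{-1}(\sigma\tilde\mu^{n+1}-\lambda^n).
\end{cases}
\end{equation}
We call step $n$ \emph{active} if $\|z^n\|_\infty>K_n$, and we update the level by
\begin{equation}\label{eq:rule}
K_{n+1}^2=\begin{cases}K_n^2+1&\text{if step $n$ is active},\\K_n^2&\text{otherwise}.\end{cases}
\end{equation}
A step of~\eqref{eq:alg} is a step of~\eqref{eq:pdhg} for the pair $(A^{K_n},B)$, and an inactive step is also a step of~\eqref{eq:pdhg} for $(A,B)$. When $\tau\sigma=1$, the scheme~\eqref{eq:pdhg} is the Douglas--Rachford method.

The primal update solves one monotone inclusion in $\R^{1+2d}$ at each node. For the dual update, write $\lambda^n-\sigma\tilde\mu^{n+1}=(f_1,f_2)$. Then $\lambda^{n+1}=(f_1+\sigma m,Du)$, where
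\[
Lm+\sigma^{-1}D^*Du=b+\sigma^{-1}D^*f_2,\qquad L^*u-(\sigma+F)m=f_1+b' .
\]
The matrix of this linear system is the same at every step. If $\kappa$ is zero or depends only on $x-x'$, the Fourier transform in space reduces it to banded systems in time. On a grid with $\mathcal N$ nodes, the dual update then costs $O(\mathcal N\log\mathcal N)$ operations.

\begin{theorem}\label{thm:main}
Assume that $\nu>0$, $\tau\sigma\le1$, and {\rm(H1)--(H3)} hold. Then the following is true on all fine grids.
\begin{itemize}
\item[(i)] The system~\eqref{eq:scheme} has exactly one solution with positive density. The corresponding solution $Z^*$ of~\eqref{eq:main} is regular, and $\|Z^*-\bar Z\|_\infty\le c\varepsilon$.
\item[(ii)] For every $R_0>0$ there exist $C>0$ and $\rho\in(0,1)$, independent of the grid, such that for $\|Z^0\|_\infty\le R_0$ the iterates of~\eqref{eq:alg}--\eqref{eq:rule} satisfy
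\begin{equation}\label{eq:rate}
\|Z^n-Z^*\|_\infty\le C\rho^n,\qquad\forall n\ge0,
\end{equation}
and at most $C$ steps are active.
\end{itemize}
\end{theorem}

For $\bar u,\bar m\in C^3$, the two parts and Lemma~\ref{lma:cons} give~\eqref{eq:headline}, with $u^n$ the value function of $Z^n$.

\begin{proof}
Denote by $\cT_K$ one step of~\eqref{eq:alg} at level $K$. As in~\cite{cp16,nur23}, we measure errors $e=(e_1,e_2)$, with $e_1,e_2\in\R^{1+2d}$, by the quadratic form
\[
|e|_P^2=e\cdot Pe=\frac{|e_1+\tau e_2|^2}\tau+\Big(\frac1\sigma-\tau\Big)|e_2|^2,\qquad P=\begin{pmatrix}\tau^{-1}I&I\\I&\sigma^{-1}I\end{pmatrix}\succeq0 .
\]
Note that $|Pe|\le c|e|_P$ and $|e|_P\le c|e|$. For grid functions, let $\|e\|_{P,2}$ and $\|e\|_{P,\infty}$ be the $L^2$ and $L^\infty$ norms of $|e|_P$.

\emph{Step 1: one iteration in $L^2$.} Let $Z^\circ$ be regular, $K\ge K(Z^\circ)$, and $Z=(\mu,\lambda)$ arbitrary. Set
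\[
e=Z-Z^\circ,\qquad e_1'=J^K(\mu+\tau\lambda)-\mu^\circ,\qquad f=e_2+\sigma e_1-2\sigma e_1',\qquad e_2'=\Pi f .
\]
Since $\mu^\circ=J^K(\mu^\circ+\tau\lambda^\circ)$, we have $|e_1'|\le|e_1+\tau e_2|$. Hence, at every node,
\begin{equation}\label{eq:f}
|e_1'|+|f|\le c|Pe|\le c|e|_P .
\end{equation}
For any $(\mu',\lambda')\in\Gamma$, the second component of $\cT_KZ$ equals $\lambda'+\Pi\big(f+\lambda^\circ-\lambda'-\sigma(\mu^\circ-\mu')\big)$. Therefore $e'=(e_1',e_2')$ satisfies
\begin{equation}\label{eq:pert}
\|\cT_KZ-Z^\circ-e'\|_2\le c\dist(Z^\circ,\Gamma).
\end{equation}

Put $y=e_2+(e_1-e_1')/\tau$ and $v=(e_2'-f)/\sigma$. By the definitions of $J^K$ and $\Pi$,
\[
Z^\circ+(e_1',y)\in\gra A^K,\qquad(v,e_2')\in\Gamma_0,\qquad P(e-e')=(y-e_2',\ e_1'-v).
\]
Using~\eqref{eq:sign}, we find $\langle P(e-e'),e'\rangle=\langle e_1',y\rangle-\langle v,e_2'\rangle\ge\langle e_1',y\rangle\ge0$, and so
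\[
\|e\|_{P,2}^2-\|e'\|_{P,2}^2\ge\|e-e'\|_{P,2}^2+2\langle e_1',y\rangle .
\]
Both $\dist((e_1',y),\Gamma_0)$ and $\|y-e_2'\|_2$ are at most $\|P(e-e')\|_2\le c\|e-e'\|_{P,2}$. Thus Lemma~\ref{lma:eb} gives
\[
\|e'\|_{P,2}^2\le c\|e'\|_2^2\le c\|e-e'\|_{P,2}^2+cK\langle e_1',y\rangle\le cK\big(\|e\|_{P,2}^2-\|e'\|_{P,2}^2\big).
\]
Consequently, there is $\alpha\in(0,\frac14]$, independent of the grid and of $K$, such that $\|e'\|_{P,2}\le(1-2\alpha/K)\|e\|_{P,2}$. Together with~\eqref{eq:f} and~\eqref{eq:pert}, this yields
\begin{equation}\label{eq:L2}
\begin{split}
\|\cT_KZ-Z^\circ\|_{P,2}&\le\Big(1-\frac\alpha K\Big)\|Z-Z^\circ\|_{P,2}+c\dist(Z^\circ,\Gamma),\\
\|\cT_KZ-Z^\circ\|_2&\le c\|Z-Z^\circ\|_{P,2}+c\dist(Z^\circ,\Gamma).
\end{split}
\end{equation}

\emph{Step 2: one iteration in $L^\infty$.} Assume in addition that $Z^\circ\in\Gamma$, so that $e'=\cT_KZ-Z^\circ$. Let $e''=(e_1',\Pi_0f)$. We repeat the last computation at a single node, with $\Pi_0$ in place of $\Pi$ and the space $\{m=0,\ q=0\}$ in place of $\Gamma_0$. The pair $((\Pi_0f-f)/\sigma,\Pi_0f)$ belongs to this space, and its two components are orthogonal. The analogue of~\eqref{eq:eb} is
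\[
|(m,w,a,q)|^2\le c|(m,q)|^2+cK\delta,
\]
which follows from~\eqref{eq:point}. After decreasing $\alpha$ if necessary, we obtain $|e''|_P\le(1-2\alpha/K)|e|_P$ at every node. By Lemma~\ref{lma:parab}(iii), \eqref{eq:f}, and Young's inequality,
\[
\|e'-e''\|_{P,\infty}\le c\|e\|_{P,\infty}^{1-\theta}\|e\|_{P,2}^\theta\le\frac\alpha K\|e\|_{P,\infty}+cK^{d+1}\|e\|_{P,2}.
\]
Hence
\begin{equation}\label{eq:Linf}
\begin{split}
\|\cT_KZ-Z^\circ\|_{P,\infty}&\le\Big(1-\frac\alpha K\Big)\|Z-Z^\circ\|_{P,\infty}+cK^{d+1}\|Z-Z^\circ\|_{P,2},\\
\|\cT_KZ-Z^\circ\|_\infty&\le c\|Z-Z^\circ\|_{P,\infty}.
\end{split}
\end{equation}

\emph{Step 3: proof of (i).} The assertion does not involve $\sigma$, so in this step we may assume that $\tau\sigma<1$. Then $\|\cdot\|_{P,2}$ is equivalent to $\|\cdot\|_2$, uniformly in the grid. Take $Z^\circ=\bar Z$ and $K=\bar K+1$. By~\eqref{eq:L2} and Lemma~\ref{lma:cons}, the continuous map $\cT_K$ sends a closed $\|\cdot\|_{P,2}$-ball of radius $c\varepsilon$ about $\bar Z$ into itself. By Brouwer's theorem it has a fixed point $Z^*$ there. The fixed point equations say that $Z^*\in\gra A^K\cap\Gamma$.

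Let $(m,w,a,q)=Z^*-\hat Z\in\Gamma_0$. Its $L^2$ norm is at most $c\varepsilon$. From~\eqref{eq:lip}, Lemma~\ref{lma:cons}, and Lemma~\ref{lma:parab}(ii) we obtain
\[
\|(w,a)\|_\infty\le c\|(m,q)\|_\infty+c\varepsilon\le c\|(w,a)\|_\infty^{1-\theta}\varepsilon^\theta+c\varepsilon .
\]
Therefore $\|(w,a)\|_\infty+\|(m,q)\|_\infty\le c\varepsilon$, and so $\|Z^*-\bar Z\|_\infty\le c\varepsilon$. On fine grids it follows that $\|\mu^*+\tau\lambda^*\|_\infty\le K$ and that $(m^*,q^*)$ takes values in $\Sigma$. Thus $Z^*$ lies in $\gra A$, is regular, and solves~\eqref{eq:main}.

Any solution $Z$ of~\eqref{eq:main} lies in $\gra A^{K'}$ for large $K'$, and $Z-Z^*\in\Gamma_0$. By~\eqref{eq:sign}, the right-hand side of~\eqref{eq:eb} with $Z^\circ=Z^*$ is nonpositive. Hence $Z=Z^*$.

\emph{Step 4: the iterations with a small level.} From now on constants may depend on $R_0$. Put $z^*=\mu^*+\tau\lambda^*$, $K^*=K(Z^*)$, $\hat K_n=\max\{K_n,K^*\}$, and
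\[
E_n=\|Z^n-Z^*\|_{P,2},\qquad M_n=\|Z^n-Z^*\|_{P,\infty},\qquad r_n=\|Z^{n+1}-\cT_{\hat K_n}Z^n\|_\infty .
\]
Note that $E_n\le\sqrt T M_n$ and $\|z^n-z^*\|_\infty\le\sqrt\tau M_n$. We have $r_n=0$ unless step $n$ is active and $K_n<K^*$. In that case $K^*=\|z^*\|_\infty$ and
\begin{equation}\label{eq:kick}
r_n\le c(K^*-K_n),
\end{equation}
by~\eqref{eq:JK}, the bound $|\pi_Kz-\pi_{K'}z|\le|K-K'|$, and Lemma~\ref{lma:parab}(iii). The estimates~\eqref{eq:L2} and~\eqref{eq:Linf} give
\begin{equation}\label{eq:rec}
E_{n+1}\le\Big(1-\frac\alpha{\hat K_n}\Big)E_n+cr_n,\qquad M_{n+1}\le\Big(1-\frac\alpha{\hat K_n}\Big)M_n+c_1\hat K_n^{d+1}E_n+cr_n,
\end{equation}
with a constant $c_1$, as well as $\|Z^{n+1}-Z^*\|_\infty\le c(M_n+r_n)$. For a given grid-independent number $K'\ge1$, put
\[
Y_n=M_n+\frac{2c_1(K')^{d+2}}\alpha E_n,\qquad\rho=1-\frac\alpha{2K'} .
\]
Then $M_n\le Y_n\le cM_n$, and~\eqref{eq:rec} implies
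\begin{equation}\label{eq:Y}
Y_{n+1}\le\rho Y_n+cr_n\qquad\text{whenever }\hat K_n\le K' .
\end{equation}

Take $K'=\bar K+1$, and let $n_1\le\infty$ be the first index with $K_{n_1}\ge K'$. By~\eqref{eq:rule}, at most $(K')^2$ of the steps $n<n_1$ are active. Define $\bar Y_n=1+\max_{j\le n}\rho^{-j}Y_j$. We claim that
\begin{equation}\label{eq:claim}
r_n\le c\rho^n\bar Y_n,\qquad\forall n<n_1 .
\end{equation}
Assume that $r_n>0$. If all the steps $0,\dots,n$ are active, then $n\le(K')^2$, and~\eqref{eq:claim} follows from~\eqref{eq:kick}. Otherwise, let $j$ be the last inactive step before $n$. Then $n-j\le(K')^2$ and $\|z^j\|_\infty\le K_j\le K_n$. Hence
\[
K^*-K_n\le\|z^*\|_\infty-\|z^j\|_\infty\le\sqrt\tau M_j\le\sqrt\tau\rho^j\bar Y_n\le c\rho^n\bar Y_n,
\]
which proves the claim.

By~\eqref{eq:Y} and~\eqref{eq:claim}, for $n<n_1$ we have $\bar Y_{n+1}=\bar Y_n$ at inactive steps and $\bar Y_{n+1}\le c\bar Y_n$ at active steps. As the number of active steps is bounded, we conclude that
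\begin{equation}\label{eq:phase1}
M_n\le c\rho^n\quad(n\le n_1),\qquad r_n\le c\rho^n\quad(n<n_1).
\end{equation}
If $n_1=\infty$, this proves (ii).

\emph{Step 5: the remaining iterations.} Assume that $n_1<\infty$. For $n=n_1+j$ with $j\ge0$, we have $r_n=0$ and $\bar K+1\le K_n\le c\sqrt{j+1}$. By~\eqref{eq:rec} and~\eqref{eq:phase1}, there is a grid-independent $\alpha'\in(0,1)$ such that
\[
E_{n_1+j}\le ce^{-\alpha'\sqrt j},\qquad M_{n_1+j+1}\le\Big(1-\frac{\alpha'}{\sqrt{j+1}}\Big)M_{n_1+j}+c(j+1)^{\frac{d+1}2}e^{-\alpha'\sqrt j} .
\]
The last term is summable in $j$, the series $\sum_j(j+1)^{-1/2}$ diverges, and $M_{n_1}\le c$. Therefore $M_{n_1+j}$ is dominated by a grid-independent sequence that tends to zero. In particular, there is a grid-independent $j_0$ such that
\[
\|z^n\|_\infty\le\bar K+\sqrt\tau M_n\le\bar K+1\le K_n,\qquad\forall n\ge n_1+j_0 .
\]
Hence at most $(\bar K+1)^2+j_0$ steps are active in total, and all $K_n$ are bounded by a grid-independent $K''$. Applying~\eqref{eq:Y} with $K''$ in place of $K'$, we get
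\[
M_n\le c\Big(1-\frac\alpha{2K''}\Big)^{n-n_1}M_{n_1},\qquad\forall n\ge n_1 .
\]
Combining this with~\eqref{eq:phase1} and $\|Z^{n+1}-Z^*\|_\infty\le c(M_n+r_n)$, we obtain~\eqref{eq:rate}.
\end{proof}

The next result explains the role of the truncation. A fixed level gives a uniform rate in $L^2$ from every initial point. Without truncation such an estimate fails for every game in our class, although a uniform rate survives near the solution.

\begin{theorem}\label{thm:trunc}
Under the hypotheses of Theorem~\ref{thm:main}, the following is true on fine grids.
\begin{itemize}
\item[(i)] If~\eqref{eq:alg} is run with a constant level $K\ge\bar K$, then $\|Z^n-Z^*\|_2\le c(1-\alpha/K)^n\|Z^0-Z^*\|_2$ for all $Z^0$ and $n$, where $\alpha>0$ is independent of the grid and of $K$.
\item[(ii)] There are initial points with $\|Z^0-Z^*\|_2=1$ such that, for each fixed $n$, the iterates of the untruncated algorithm~\eqref{eq:pdhg} satisfy $\|Z^n-Z^*\|_2\to1$ as $h+h_t\to0$.
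\item[(iii)] For every $R_0>0$ there is a grid-independent $\eta>0$ such that the iterates of~\eqref{eq:pdhg} satisfy~\eqref{eq:rate}, with grid-independent $C$ and $\rho<1$, whenever $\|Z^0\|_\infty\le R_0$ and $\|Z^0-Z^*\|_2\le\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from~\eqref{eq:L2} with $Z^\circ=Z^*$.

For (ii), let $s=(h_th^d)^{-1/2}$. Let $f\in\cH$ equal $(-s,0)$ at one node and vanish elsewhere, and take $Z^0=(\mu^*,\lambda^*+f)$. Then $\|f\|_2=1$, $\|f\|_1=1/s$, and $\mu^1=\mu^*$ away from that node. At that node, the firm nonexpansiveness of $J$ and $m^1\ge0$ give
\[
|\mu^1-\mu^*|^2\le\tau s(m^*-m^1)\le cs .
\]
Thus $\|\mu^1-\mu^0\|_2^2\le c/s$. Since $\Pi_0f=f$, we get from~\eqref{eq:Pi} and Lemma~\ref{lma:parab}(iii) that
\[
\|\Pi f-f\|_2^2\le2\langle f-\Pi f,f\rangle\le2\|\Pi f-f\|_\infty\|f\|_1\le cs^{-\theta}.
\]
As $\lambda^1-\lambda^*=\Pi(f-2\sigma(\mu^1-\mu^*))$, it follows that $\|Z^1-Z^0\|_2\to0$. One step of~\eqref{eq:pdhg} is Lipschitz in $L^2$ with a constant that depends only on $\tau,\sigma$. Hence $\|Z^n-Z^0\|_2\to0$ for each $n$.

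For (iii), use the notation of Step 4, and let $M$ be a grid-independent bound for $M_0$. Run~\eqref{eq:alg} with the constant level $K=\bar K+\sqrt\tau(M+1)$. By~\eqref{eq:rec}, we have $M_n\le M+cK^{d+2}E_0\le M+1$ if $\eta$ is small. Then no step is active, so the iterates are those of~\eqref{eq:pdhg}, and~\eqref{eq:Y} gives~\eqref{eq:rate}.
\end{proof}

The initial points in (ii) are not uniformly bounded. We do not know whether the untruncated algorithm satisfies~\eqref{eq:rate} from all uniformly bounded initial points.

The constants above deteriorate as $\nu\to0$, because Lemma~\ref{lma:parab} uses the diffusion. If the monotonicity is strict in the following sense, then the $L^2$ theory does not need that lemma.

\begin{theorem}\label{thm:visc}
Assume that $0\le\nu\le1$, $\tau\sigma\le1$, and {\rm(H1)--(H3)} hold. Assume also that $\Phi_x$ is strongly monotone on compact subsets of $(0,\infty)\times\R^{2d}$, uniformly in $x$. Then, on every grid and for every $Z^0$, the iterates of~\eqref{eq:alg} with a constant level $K\ge\bar K$ satisfy
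\[
\|Z^n-\bar Z\|_2\le c\Big(1-\frac\alpha K\Big)^n\|Z^0-\bar Z\|_2+cK\varepsilon,\qquad\forall n\ge0,
\]
where $c,\alpha>0$ depend only on $d,T,G,\kappa,\Sigma,\tau,\sigma$.
\end{theorem}
\begin{proof}
The definitions of $A$, $B$, $\Pi$ and the proof of Lemma~\ref{lma:cons} are valid for $0\le\nu\le1$, with constants of the stated kind. Near $\Sigma$ the maps $\Phi_x$ are strongly monotone and Lipschitz, so~\eqref{eq:local} holds with the Euclidean norm in place of $\Theta$. The passage from~\eqref{eq:local} to~\eqref{eq:point} uses only that $\Theta$ is Lipschitz and positively homogeneous. Hence, in the notation of Lemma~\ref{lma:point}, we have $|Z-Z^\circ|^2\le cK\delta$ at every node.

Summing over the nodes gives~\eqref{eq:eb} without Lemma~\ref{lma:parab}. Step 1 of the proof of Theorem~\ref{thm:main} then yields~\eqref{eq:L2} with $Z^\circ=\bar Z$ and $\dist(\bar Z,\Gamma)\le c\varepsilon$. Iterating the first inequality in~\eqref{eq:L2} and applying the second one concludes the proof.
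\end{proof}

\end{document}
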